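# The Price of Patience: Optimal Problem-Dependent Regret for Bandits with a Giving Up Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Farewell to Arms problem of Sharoff, Mehta and Ganti, an agent with a time budget $T$ repeatedly picks one of $K$ actions and one of $D$ waiting times, and is paid only if the action finishes in time. Their algorithm has regret $O((KD^3/\Delta)\log T)$, where $\Delta$ is the smallest gap in reward per unit time. We determine the optimal coefficient of $\log T$ on every instance, allowing arbitrary dependence between rewards and delays and arbitrary ties. A single algorithm, Wait-Opt, attains this coefficient asymptotically and has regret $O((K/\Delta)\log(KT))$ at every budget, with no dependence on $D$. We also evaluate the optimal coefficient in closed form, up to universal factors whenever the best reward rate is at most $1/2$. The formula involves only a short, explicit ladder of waiting times for each action.

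## 1 Introduction

Waiting for a slow action buys information as well as a chance of reward. Suppose that a service runs jobs with one of several solvers and must set a timeout for each run. A run with a ten-minute timeout shows what every shorter timeout would have earned. It also says something about longer timeouts: if few runs are unfinished after ten minutes, then little can be gained by waiting an hour. How much must the service lose while it learns which solver and timeout are best?

Sharoff, Mehta and Ganti (2020) formalized such problems as the *Farewell to Arms* (F2A) framework. Their algorithm, Wait-UCB, treats the $KD$ pairs of action and waiting time as unrelated arms, and their main theorem charges each suboptimal pair a logarithmic term. They asked whether feedback about shorter waiting times gives provably smaller regret, and whether the conditional feedback about longer ones can be fully used. Cayci, Eryilmaz and Srikant (2019, 2020b) use the first kind of feedback. Their bounds still depend on the longest waiting time or on moments of the delays.

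We answer both questions. Our contributions are the following.

- We define a constant $C^*$ for each instance and show that every consistent algorithm has regret at least $(C^*-o(1))\log T$ (Section 4).
- We evaluate $C^*$ from both sides by an explicit formula (Section 4). In particular, $C^*=O(\sum_k 1/\Delta_k)$, where $\Delta_k$ is the smallest positive gap of action $k$.
- We give an algorithm whose regret is $(C^*+o(1))\log T$ on every instance and is $O(\sum_k \log(KT)/\Delta_k)$ for every $T\ge2$ and $D$ (Sections 5 and 6).
- We exhibit instances on which the earlier bounds exceed the optimal regret by unbounded factors (Section 7).

## 2 The Farewell to Arms framework

### 2.1 The game and its feedback

An instance consists of distributions $Q_1,\dots,Q_K$ on $[0,1]\times[D]$, one for each *macro-arm*. In epoch $s$, the agent pulls a pair $i_s=(k,j)\in[K]\times[D]$, where $j$ is the waiting time. A fresh reward and delay $(V,\tau)\sim Q_k$ are drawn. The reward collected and the time spent are
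$$r_{k,j}=V\,\mathbf 1[\tau\le j],\qquad c_{k,j}=\min\{\tau,j\}.$$
The agent sees $(V,\tau)$ if $\tau\le j$, and a timeout symbol otherwise. We write $Q_k^j$ for the law of this observation. It determines the observation for every shorter waiting time.

Only epochs that finish within the known budget $T\ge2$ count. As in Sharoff et al., the regret $R_T$ is the expected reward of the best constant policy minus that of the agent.

### 2.2 Rates and gaps

Let $\nu_{k,j}=\mathsf E\,r_{k,j}$ and $\mu_{k,j}=\mathsf E\,c_{k,j}$, and define
$$g_{k,j}=\frac{\nu_{k,j}}{\mu_{k,j}},\qquad g=\max_{k,j}g_{k,j},\qquad \Delta_{k,j}=g-g_{k,j},\qquad \delta_{k,j}=\mu_{k,j}\Delta_{k,j}.$$
Thus $\Delta_{k,j}$ is the loss per unit time and $\delta_{k,j}$ is the loss per pull. For $j=0$, we set $r,c,\nu,\mu,\delta$ to zero.

Let $\mathcal I^*$ be the set of pairs with zero gap. We assume that some pair is suboptimal, since otherwise $R_T\le1$ by Lemma 1 below. Let $\Delta_k$ be the smallest positive gap of macro-arm $k$. Macro-arms without one are omitted from sums involving $\Delta_k$. Put
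$$h(g)=g\bigl(1+\log\min\{D,1/g\}\bigr),\qquad \Gamma=h(g)\sum_k\frac1{\Delta_k},$$
with $h(0)=0$. Since $\Delta_k\le g\le h(g)\le 1$, we have $1\le\Gamma\le\sum_k1/\Delta_k$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

**Lemma 1.** *Let $N$ be the first epoch at whose end at least $T$ time has elapsed. Then $R_T\le gT$, and for every stopping time $N'\le N$,*
$$\mathsf E\sum_{s\le N}\delta_{i_s}-1-D\;\le\;R_T\;\le\;1+\mathsf E\sum_{s\le N'}\delta_{i_s}+gT\Pr(N'<N).$$

The proof is in Appendix A.

## 3 Related work

F2A is a single-resource case of bandits with knapsacks (Badanidiyuru et al., 2013). Logarithmic bounds for that setting were proved by Xia et al. (2016), Flajolet and Jaillet (2017) and Cayci et al. (2020a), among others. The last of these is variance-dependent, and is optimal up to a constant for Gaussian costs and rewards. Applied to F2A, all of them pay separately for each waiting time.

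The closest work is that of Cayci et al. (2019, 2020b) on bandits with interruptions and restarts. Their UCB-RB algorithm reuses each pull for all shorter waiting times. Their UCB-RM algorithm replaces dependence on the longest waiting time by dependence on moments. We compare with UCB-RB in Sections 6 and 7. Similar nested feedback is used, for other objectives, by Bengs and Hüllermeier (2020) and by Ganesaraman and Kulkarni (2026).

Several of our ingredients are borrowed. The form of $C^*$ and the lower-bound argument follow Graves and Lai (1997). For $D=1$, the constant is that of Burnetas and Katehakis (1996) and Honda and Takemura (2010), and we use the latter's dual bound on the divergence. The scheme of estimating an optimal allocation, testing the estimate and falling back on a safe algorithm follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). We carry it out under a time budget, with unrestricted distributions and without a unique optimum. Pulling the most informative active arm comes from Zhao and Chen (2019), and sharing time across scales of waiting times comes from Luby et al. (1993). To our knowledge, the ladder formula and the resulting $D$-free logarithmic bounds are new.

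## 4 A complexity measure for F2A problems

Fix a macro-arm $k$ and drop its index. Let $j_0$ be its largest waiting time with zero gap, and let $j_0=0$ if it has none. Outcomes with $\tau\le j_0$ can be observed at no loss. Let $\mathcal P_k$ be the set of laws $P$ on $[0,1]\times[D]$ that coincide with $Q$ on $\{\tau\le j_0\}$ and under which some waiting time has rate greater than $g$. Define
$$C_k=\inf\Bigl\{\sum_{j>j_0}x_j\delta_j\;:\;x\ge0,\ \ \sum_{j>j_0}x_j\,\mathrm{KL}(Q^j,P^j)\ge1\ \text{ for all }P\in\mathcal P_k\Bigr\},\tag{1}$$
with $0\cdot\infty=0$, and let $C^*=\sum_kC_k$.

An algorithm is *consistent* if, for every instance and every $\alpha>0$, its regret is at most $T^\alpha$ for all large $T$.

**Theorem 1.** *Every consistent algorithm satisfies $\liminf_{T\to\infty} R_T/\log T\ge C^*$ on every instance.*

The proof is in Appendix A.

Problem (1) has infinitely many constraints, and its size is not apparent. We now evaluate it. If $j_0=D$, then $C_k=0$, and we put $\Phi_k=0$. Otherwise, for $j\ge j_0$, let
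$$Z_j=(r_j-gc_j)-(r_{j_0}-gc_{j_0}).$$
This is the net gain from extending the wait from $j_0$ to $j$, and $\mathsf EZ_j=-\delta_j$. Define
$$\bar j=\min\{j>j_0:\Pr(\tau>j)\le\delta_j/2\}.$$
At time $\bar j$, too few pulls remain unfinished to recover the loss already incurred.

The *ladder* $j_0<j_1<\dots<j_B=\bar j$ is built recursively by
$$d_b=\min\{\delta_j:j_{b-1}<j\le\bar j\},\qquad j_b=\max\{j\le\bar j:\delta_j\le2d_b\}.$$
Each rung is the longest wait that loses at most twice as much as the cheapest wait not yet covered. Put
$$\Phi_k=\sum_{b=1}^B\Bigl(1+\frac{\mathsf EZ_{j_b}^2}{\delta_{j_b}}\Bigr).$$

**Theorem 2.** *For every instance and every macro-arm,*
$$(1-g)^2\,\Phi_k\;\lesssim\;C_k\;\le\;32\,\Phi_k.$$
*Moreover, $\Phi_k\le45\,h(g)/\Delta_k$ when $j_0<D$. Hence $C^*\le1440\,\Gamma$.*

The proof is in Appendix B. It uses both kinds of feedback: each rung rules out the shorter waits back to the previous rung, and the last rung rules out all longer waits.

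For $g\le1/2$, the theorem gives $C^*\asymp\sum_k\Phi_k$. Some dependence on $1-g$ is necessary, because $C^*=0$ when $g=1$.

## 5 Wait-Opt

We begin with an elimination routine. At accuracy $\varepsilon$, it considers only waits of length at most $1/\varepsilon$. This cap costs at most $\varepsilon$ in rate, and it gives every nearly optimal wait a small variance, whatever the delay distribution is.

> **Algorithm 1: Wait-Elim**
>
> **Input:** $T$, a set of active pairs, and a mode (*capped* or *uncapped*).
>
> Set $\gamma=1$ and $\hat\mu_{k,j}=1$. In phase $p=1,2,\dots$, let $\varepsilon=2^{-p}$, $j^{(p)}=\min\{j,2^p\}$ and $L_p=\log(4^{p+1}KT)$.
>
> 1. Set $t=1000\gamma L_p/\varepsilon^2$, and set $n_{k,j}=\lceil t/\hat\mu_{k,j}\rceil$ for each active pair.
> 2. For each $k$ with an active pair and each $s=1,\dots,\max_jn_{k,j}$, let $J$ be the largest active $j$ with $n_{k,j}\ge s$. Pull $(k,J^{(p)})$ in capped mode, and $(k,J)$ in uncapped mode.
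> 3. For each active $(k,j)$, average $r_{k,j^{(p)}}$ and $c_{k,j^{(p)}}$ over the first $n_{k,j}$ pulls of $k$ in this phase. Let $\hat g_{k,j}$ be the ratio of the averages and $\hat\mu_{k,j}$ its denominator.
> 4. Let $\hat g$ be the largest of these ratios. Deactivate the pairs with $\hat g_{k,j}<\hat g-3\varepsilon$, and set $\gamma=\hat g+2\varepsilon$.

For large budgets, Wait-Opt first tries to certify a set of optimal pairs at the least possible loss. Let $m=\lfloor(\log T)^{1/8}\rfloor$. For a law $q$ of observations, let $[q]$ be the law obtained by rounding the reward down to a multiple of $1/m$.

> **Algorithm 2: Wait-Opt**
>
> If $m<KD^3$, go to step 4.
>
> 1. **Pilot.** Pull each $(k,D)$ exactly $m^7$ times. Hats denote quantities computed from the empirical laws $\hat Q_k$. Let $\hat{\mathcal I}=\{(k,j):\hat\Delta_{k,j}\le1/(2m^2)\}$, and compute $\hat\Gamma$ treating the gaps in $\hat{\mathcal I}$ as zero. Let $\mathcal U_{k,j}$ be the set of laws of rounded observations within total variation distance $1/m$ of $[\hat Q_k^j]$.
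> 2. **Plan.** Choose $x\in\{1/m,2/m,\dots,m\}^{K\times D}$ minimizing $\sum_{(k,j)\notin\hat{\mathcal I}}x_{k,j}\hat\delta_{k,j}$, subject to
> $$\sum_{k,j}x_{k,j}\min_{q\in\mathcal U_{k,j}}\mathrm{KL}(q,[P_k^j])\ge1\tag{2}$$
> for every instance $(P_k)_k$ with no optimal pair in $\hat{\mathcal I}$. If no such $x$ exists, or if the minimum exceeds $2000\hat\Gamma$, go to step 4.
> 3. **Test.** Pull each pair $\lceil x_{k,j}\log T\rceil$ times. The test passes if, for every pair, the rounded empirical law of these pulls lies in $\mathcal U_{k,j}$. If it passes, run uncapped Wait-Elim on $\hat{\mathcal I}$ for the rest of the game.
> 4. **Fallback.** Otherwise, run capped Wait-Elim on all pairs.

## 6 Expected regret of Wait-Opt

In the analysis, we let the algorithms run forever. The game is the initial segment of this run. The *loss* of a collection of pulls is the sum of their values $\delta_{i_s}$.

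### 6.1 Bounds for the two components

Call a pull of Wait-Elim *extended* if it is made in uncapped mode during a phase with $2^p<D$.

**Lemma 2.** *Suppose that Wait-Elim starts with an optimal pair active. There is a stopping time, finite with probability at most $1/T$, up to which the pulls that are not extended have loss*
$$\lesssim h(g)\sum_k\frac{\log(KT/\Delta_k)}{\Delta_k}.$$
*The number of extended pulls is always $\lesssim KD^2\log(KDT)$.*

The proof is in Appendix C.

**Lemma 3.** *(a) The probability that the test passes while $\hat{\mathcal I}\cap\mathcal I^*=\emptyset$ is at most $1/T$.*

*(b) Fix an instance and let $T\to\infty$. On an event determined by the pilot, of probability $1-O(m^{-2})$, we have $\hat{\mathcal I}=\mathcal I^*$, the test is run, and $\sum_{k,j} x_{k,j}\delta_{k,j}\le C^*+o(1)$. Given this event, the test passes with probability $1-o(1)$.*

The proof is in Appendix D.

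### 6.2 Regret bound

**Theorem 3.** *On every instance, Wait-Opt has both of the following properties.*

*(a) For every $T\ge2$,*
$$R_T\;\lesssim\; g\bigl(1+\log\min\{D,1/g\}\bigr)\sum_k\frac{\log(KT)}{\Delta_k}\;\le\;\sum_k\frac{\log(KT)}{\Delta_k}.$$

*(b) $\lim_{T\to\infty}R_T/\log T=C^*$.*

The proof is in Appendix E.

The main theorem of Sharoff et al. has a leading term of order
$$\sum_{(k,j):\,\Delta_{k,j}>0}\frac{j\,\mu_{k,j}}{\Delta_{k,j}}\,\log T.\tag{SMG}$$
Part (a) removes the factor $j$, the factor $\mu_{k,j}$ and the sum over waiting times. For $T\ge K$, it is therefore never worse than (SMG) by more than a universal factor, and it can be better by a factor of order $D^3$.

For UCB-RB, Cayci et al. (2020b) summarize their bound as having order
$$D^2\sum_k\frac{\log T}{\Delta_k}.\tag{CES}$$
Part (a) removes the factor $D^2$. Their detailed bound is variance-dependent and can be smaller than (a) when variances are small. Part (b) accounts for such instances asymptotically: by Theorem 1, no consistent algorithm has a smaller coefficient of $\log T$ on any instance.

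## 7 Examples

### 7.1 A macro-arm that never pays

Let $K=2$ and $0<g\le1/2$. Macro-arm 1 always gives $(V,\tau)=(g,1)$, and macro-arm 2 always gives $(0,D)$. Then $C_1=0$. For macro-arm 2, we have $\delta_j=gj$ and $\bar j=\min\{D,\lceil2/g\rceil\}$. The rungs are $j_b=\min\{\bar j,2^{b+1}-2\}$, and each contributes between 1 and 4 to $\Phi_2$. Hence
$$C^*\asymp1+\log\min\{D,1/g\}=\Gamma.$$
So the logarithmic factor in the first bound of Theorem 3(a) is necessary. The coefficient in (SMG) is of order $D^3/g$.

### 7.2 One macro-arm with rare stalls

Let $K=1$, $D\ge2$ and $0<\eta\le1/2$. With probability $1-\eta$, the delay is 1 and the reward is a fair coin. Otherwise $(V,\tau)=(0,D)$. Then $g=(1-\eta)/2$, $j_0=1$, $\delta_j=g\eta(j-1)$ and $\bar j\le9$. Also, $\mathsf EZ_j^2/\delta_j=g(j-1)\le3$ on the ladder. Thus $C^*\asymp1$, uniformly in $\eta$ and $D$.

The coefficient in (SMG) is at least $(D-1)/\eta$. The variance-dependent coefficient for UCB-RB is $\Omega(1/\eta)$, because waiting time 2 has a gap of order $\eta$ and a reward variance of order one.

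## 8 Conclusion and future work

We have determined the optimal logarithmic regret of every F2A instance, evaluated it through a ladder of waiting times, and removed $D$ from the finite-budget bound.

We have not optimized the constants. The planning step is used only at very large budgets, and we make no claim that it is computationally efficient. It would be useful to have a practical algorithm with regret $O(\sum_k\Phi_k\log T)$ plus an explicit, $D$-free remainder. Attaining $C^*$ without knowing $T$ is another natural goal.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Write $r^{(s)}$ and $c^{(s)}$ for the reward and duration of epoch $s$. Since $N'\le N\le T$, optional stopping gives
$$\mathsf E\sum_{s\le N'}r^{(s)}=g\,\mathsf E\sum_{s\le N'}c^{(s)}-\mathsf E\sum_{s\le N'}\delta_{i_s}.\tag{3}$$
Shortening each waiting time to the remaining budget leaves the counted reward unchanged and makes the total time exactly $T$. So no policy earns more than $gT$ in expectation.

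Among the first $N$ epochs, only the last reward can go uncounted. Hence the best constant policy earns at least $gT-1$. Both inequalities now follow from (3), because the first $N$ epochs last between $T$ and $T+D$. ∎

**Proof of Theorem 1.** Assume that the lower limit is finite. Let $N_{k,j}$ count the pulls of $(k,j)$ in the first $N$ epochs. By Lemma 1, there is a subsequence attaining the lower limit along which $\mathsf EN_{k,j}/\log T\to x_{k,j}$ for each suboptimal pair. The lower limit is at least $\sum x_{k,j}\delta_{k,j}$. It suffices to show that $(x_{k,j})_{j>j_0}$ is feasible in (1) for each $k$.

Take $P\in\mathcal P_k$. For small $\theta>0$, the law $P'=(1-\theta)P+\theta Q_k$ is in $\mathcal P_k$. Its divergences $\mathrm{KL}(Q_k^j,P'^j)$ are finite and, by convexity, no larger than those of $P$. Form a second instance by replacing $Q_k$ with $P'$. Every pair in $\mathcal I^*$ keeps its observation law, and so becomes suboptimal.

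Let $E$ be the event that at least half of the first $N$ pulls are in $\mathcal I^*$. Since $N\ge T/D$, Lemma 1, consistency and Markov's inequality give
$$\Pr(E^c)+{\Pr}'(E)=O(T^{\alpha-1})\quad\text{for every }\alpha>0,$$
where $\Pr'$ refers to the second instance. By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-H}$, where $H$ is the divergence between the laws of the two histories up to $N$. The chain rule gives
$$H=\sum_{j>j_0}\mathsf EN_{k,j}\,\mathrm{KL}(Q_k^j,P'^j).$$
Thus $H\ge(1-\alpha)\log T-O(1)$. Divide by $\log T$, pass to the limit, and let $\alpha\to0$. ∎

## B Proof of Theorem 2

Assume $j_0<D$, and write $S_a=\Pr(\tau>a)$.

### B.1 Preliminaries

For $0\le a\le j$,
$$\delta_j-\delta_a=g\,\mathsf E(c_j-a)_+-(\nu_j-\nu_a),\qquad0\le\nu_j-\nu_a\le S_a.\tag{4}$$
In particular, $\delta_j\ge\delta_a-S_a$ and $\delta_j\le\delta_{j-1}+S_{j-1}$. By the definition of $\bar j$, it follows that
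$$\delta_a\le2S_a\quad\text{and}\quad0<\delta_j\le3S_{j-1}\le3S_a\qquad(j_0\le a<j\le\bar j).\tag{5}$$

Combining (4) and (5) gives $g\,\mathsf E(c_j-a)_+\le4\Pr(c_j>a)$ for $j_0<j\le\bar j$ and all integers $a\ge j_0$. Both sides vanish when $a\ge j$. Sum this inequality over all integers from $a$ upward, using $\sum_{a'\ge a}(c-a')_+\ge(c-a)_+^2/2$. This yields
$$g^2\,\mathsf E(c_j-a)_+^2\le8g\,\mathsf E(c_j-a)_+\le32\Pr(c_j>a).\tag{6}$$

The ladder satisfies $d_b\le\delta_{j_b}\le2d_b$ and $d_{b+1}>2d_b$.

The variable $Z_j$ is a function of the observation at waiting time $j$. It is at most 1, and it is a nonpositive constant on $\{\tau>j\}$. A law $P$ that agrees with $Q$ on $\{\tau\le j_0\}$ lies in $\mathcal P_k$ exactly when $\mathsf E_PZ_j>0$ for some $j>j_0$.

### B.2 The upper bound

Put $s_b=2(\mathsf EZ_{j_b}^2+\delta_{j_b})$. We claim that, for each $j>j_0$, there are a rung $b$ and a function $W$ of the observation at $j_b$ such that
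$$Z_j\le W\le1\ \text{ everywhere},\qquad\mathsf EW\le-\delta_{j_b}/2,\qquad\mathsf EW^2\le s_b.\tag{7}$$

If $j=j_b$, take $W=Z_j$.

If $j>\bar j$, take $b=B$ and $W=Z_{\bar j}+\mathbf 1[\tau>\bar j]$. Then (7) follows from $S_{\bar j}\le\delta_{\bar j}/2$.

If $j_{b-1}<j<j_b$, take
$$W=Z_j+\frac{(\delta_j-\delta_{j_b})_+}{S_j}\mathbf 1[\tau>j].$$
The fraction is at most 1 by (4), so $W\le1$. Also, $\mathsf EW=-\min\{\delta_j,\delta_{j_b}\}\le-\delta_{j_b}/2$. Finally, $W$ equals the conditional expectation of $Z_{j_b}$ given the observation at $j$, plus
$$G=\frac{(\delta_{j_b}-\delta_j)_+}{S_j}\mathbf 1[\tau>j].$$
We have $\delta_j\ge\delta_{j_b}/2$, and so $S_j\ge\delta_{j_b}/4$ by (5). Hence $\mathsf EG^2\le\delta_{j_b}$, and Jensen's inequality completes the proof of (7).

Now let $P\in\mathcal P_k$. Choose $j$ with $\mathsf E_PZ_j>0$, and take $b$ and $W$ from (7). Set $\lambda=\delta_{j_b}/(4s_b)\le1/8$. We have $\mathsf E_P(1-\lambda W)\le1$. The variational formula for divergence and the inequality $\log(1-y)\ge-y-y^2$, valid for $y\le1/2$, give
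$$\mathrm{KL}(Q^{j_b},P^{j_b})\ge\mathsf E\log(1-\lambda W)\ge\frac{\lambda\delta_{j_b}}2-\lambda^2s_b=\frac{\delta_{j_b}^2}{16s_b}.$$
So the allocation with $x_{j_b}=16s_b/\delta_{j_b}^2$, and zero elsewhere, is feasible. Its value is $32\Phi_k$.

### B.3 The lower bound

We may assume $g<1$. Let $x$ be feasible, and put
$$n_b=\sum_{j>j_{b-1}}x_j,\qquad M=\sum_{b=1}^Bn_bd_b.$$
For $j_{b-1}<j\le j_b$, we have $\delta_j\ge d_b\ge\frac12\sum_{b'\le b}d_{b'}$. For $j>\bar j$, (4) gives $\delta_j\ge\delta_{\bar j}/2\ge\frac14\sum_{b'\le B}d_{b'}$. Hence $\sum_jx_j\delta_j\ge M/4$, and it suffices to prove $\Phi_k\lesssim M/(1-g)^2$.

Fix $b$, and write $i=j_{b-1}$ and $j=j_b$. If $P\in\mathcal P_k$ agrees with $Q$ on $\{\tau\le i\}$, then feasibility and data processing give
$$n_b\,\mathrm{KL}(Q,P)\ge1.\tag{8}$$
We construct two such laws.

*Adding a reward.* Let $Q^{\uparrow i}$ be $Q$ with all its mass on $\{\tau>i\}$ moved to the point $(1,i+1)$. Under this law, $Z_j$ has mean $(1-g)S_i-\delta_i$.

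Call $b$ *good* if $(1-g)S_i\ge2\delta_i$. For good $b$, take
$$P=(1-\theta)Q+\theta Q^{\uparrow i},\qquad\frac{\theta}{1-\theta}=\frac{3\delta_j}{(1-g)S_i}.$$
Then $\mathsf E_PZ_j\ge(1-\theta)\delta_j/2>0$, and
$$\mathrm{KL}(Q,P)\le S_i\log\frac1{1-\theta}\le\frac{6d_b}{1-g}.$$
By (8), $n_bd_b\ge(1-g)/6$.

The index $b=1$ is good. For $b\ge2$, (5) gives
$$S_i\ge S_{j_{B-1}}\ge d_{B-1}/2\ge2^{B-b-2}\delta_i.$$
So at most $4+\log_2\frac1{1-g}\le\frac4{1-g}$ indices are not good. At least $(1-g)B/5$ indices are therefore good, and
$$B\le30M/(1-g)^2.\tag{9}$$

*Tilting the outcomes.* Let
$$X_b=Z_j-Z_i=(r_j-r_i)-g(c_j-i)_+,\qquad f=\max\{X_b,-1\},\qquad v=\mathsf E[fX_b].$$
Note that $|f|\le1$ and $\mathsf Ef^2\le v$. With $a=i+\lceil2/g\rceil$, we have $|X_b|\le3+g(c_j-a)_+$ everywhere, and $f=-1$ on $\{c_j>a\}$. By (6),
$$\mathsf EX_b^2\le9\,\mathsf E\bigl[f^2\mathbf 1[c_j\le a]\bigr]+(18+64)\Pr(c_j>a)\le82v.$$

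Let $\phi=f-(\mathsf Ef/S_i)\mathbf 1[\tau>i]$. This function has mean zero, vanishes on $\{\tau\le i\}$, and satisfies $|\phi|\le2$ and $\mathsf E\phi^2\le v$. Since $Z_i$ is constant on $\{\tau>i\}$, we have $\mathsf E[\phi Z_i]=0$. Also, $-\delta_j\le\mathsf EX_b\le0$ and $\mathsf Ef\ge\mathsf EX_b$. Thus, by (5),
$$\mathsf E[\phi Z_j]=v-\frac{\mathsf Ef\cdot\mathsf EX_b}{S_i}\ge v-\frac{\delta_j^2}{S_i}\ge v-3\delta_j.$$

If $v\ge12\delta_j$, take $dP=(1+\lambda\phi)\,dQ$ with $\lambda=2\delta_j/v\le1/6$. Then $\mathsf E_PZ_j\ge\delta_j/2>0$ and $\mathrm{KL}(Q,P)\le\lambda^2v=4\delta_j^2/v$. By (8), $v/\delta_j\le8n_bd_b$. In either case $v/\delta_j\le12+8n_bd_b$, and so
$$\mathsf EX_b^2/d_b\lesssim1+n_bd_b.\tag{10}$$

*Summing over the rungs.* Since $Z_{j_b}=\sum_{b'\le b}X_{b'}$,
$$\frac{\|Z_{j_b}\|_2}{\sqrt{d_b}}\le\sum_{b'\le b}2^{-(b-b')/2}\,\frac{\|X_{b'}\|_2}{\sqrt{d_{b'}}}.$$
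Young's convolution inequality and (10) give $\sum_b\mathsf EZ_{j_b}^2/d_b\lesssim B+M$. Together with (9), this proves $\Phi_k\lesssim M/(1-g)^2$.

### B.4 The bound on $\Phi_k$

For a rung $j=j_b$, inequality (6) with $a=j_0$ gives $\mathsf EZ_j^2\le\nu_j+8g\mu_j$. So this rung contributes at most $9g\mu_j/\delta_j$.

By (5), $g\mu_j=\nu_j+\delta_j\le4$. Hence $\mu_j\le u:=4\min\{D,1/g\}$. Also, $\delta_j\ge\Delta_k\max\{\mu_j,2^{b-1}\}$. Therefore
$$\Phi_k\le\frac{9g}{\Delta_k}\sum_{b\ge1}\min\{1,u2^{1-b}\}\le\frac{9g}{\Delta_k}(3+\log_2u)\le\frac{45h(g)}{\Delta_k}.\qquad∎$$

## C Proof of Lemma 2

We first prove a supporting lemma.

**Lemma 4.** *For any macro-arm and $1\le i\le j\le D$:*

1. $g_j\le g_i+1/i$;
2. $g\,\mathsf Ec_i^2\le2\mu_i(1+i\Delta_{k,i})$;
3. *if $j\le2i$, then* $\Delta_{k,j}\le3\Delta_{k,i}+2/i$.

**Proof.** The first claim follows from $\nu_j\le\nu_i+S_i$, $S_i\le\mu_i/i$ and $\mu_j\ge\mu_i$.

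For the second, (4) holds for every macro-arm and gives $g\,\mathsf E(c_i-a)_+\le\delta_i+S_a$. Sum over $a=0,\dots,i-1$, and use $\sum_{a<i}S_a=\mu_i$.

For the third, $g_j\ge\nu_i/\mu_j$ and $\mu_j-\mu_i\le iS_i\le\mathsf Ec_i^2/i$. Hence $g_i-g_j\le g\,\mathsf Ec_i^2/(i\mu_i)$, and the second claim applies. ∎

**Proof of Lemma 2.** Write $\varepsilon_p=2^{-p}$. Call phase $p$ *accurate* if, for every pair active in it, the new estimates satisfy
$$|\hat g_{k,j}-g_{k,j^{(p)}}|\le\varepsilon_p,\qquad\tfrac12\le\hat\mu_{k,j}/\mu_{k,j^{(p)}}\le\tfrac32.$$
The stopping time is the end of the first inaccurate phase.

*An invariant.* After $p$ accurate phases, an optimal pair is active,
$$\max\{g,\varepsilon_p\}\le\gamma\le g+3\varepsilon_p,\qquad\text{and}\qquad\Delta_{k,j^{(p)}}\le6\varepsilon_p\ \text{ for all active pairs}.\tag{11}$$
This holds for $p=0$, when also $\hat\mu_{k,j}=\mu_{k,1}=1$. For the induction step, Lemma 4(1) shows that an active optimal pair has an estimate of at least $g-2\varepsilon_p$. No estimate exceeds $g+\varepsilon_p$. So that pair survives, and (11) follows from step 4.

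*Accuracy.* Condition on accurate phases $1,\dots,p-1$, and write $\varepsilon=\varepsilon_p$. For an active pair, let $i=j^{(p-1)}$, $j'=j^{(p)}$ and $\mu=\mu_{k,j'}$. Either $j'=i$, or $i=2^{p-1}$ and $j'\le2i$. In both cases $c_{j'}\le2c_i$ and $i\Delta_{k,i}\le6$. Lemma 4 and the accuracy of the previous phase give
$$\Delta_{k,j'}\le40\varepsilon,\qquad g\,\mathsf Ec_{j'}^2\le56\mu,\qquad\mu/4\le\hat\mu_{k,j}\le3\mu/2.\tag{12}$$
Since $t\ge1/\varepsilon\ge\hat\mu_{k,j}$, the sample size $n=n_{k,j}$ satisfies $2t/3\le n\mu\le8t$.

We use Bernstein's inequality in the following form. The average of $n$ centered i.i.d. variables, bounded in absolute value by $\beta$ and with variance at most $v$, has absolute value at most $\sqrt{2vL/n}+2\beta L/(3n)$ with probability at least $1-2e^{-L}$.

For $r_{j'}-g_{j'}c_{j'}$, we may take $v=57\gamma\mu$ and $\beta=\gamma/\varepsilon$. With $L=L_p$, the deviation is at most
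$$\mu\varepsilon\bigl(\sqrt{0.171}+0.001\bigr)\le\mu\varepsilon/2.$$
For $c_{j'}-\mu$, we may take $v=\mu/\varepsilon$ and $\beta=1/\varepsilon$, and the deviation is at most $\mu/2$. These two bounds imply both accuracy conditions.

Pairs with the same $k$ and $j^{(p)}$ have identical sample sizes and estimates. So there are at most $K2^p$ distinct cases, and the phase is inaccurate with probability at most $4K2^pe^{-L_p}=2^{-p}/T$. These probabilities sum to $1/T$.

*Loss.* Suppose that the phases before $p$ were accurate, and consider a pull $(k,j')$ in phase $p$ that is not extended. If $\Delta_{k,j'}\le g/2$, then $\mu\le1/g_{k,j'}\le2/g$. Otherwise (12) gives $\mu\le1/\varepsilon\le80/g$. So $\mu\le u:=\min\{D,80/g\}$.

The $s$-th pull of macro-arm $k$ also has $1\le\mu\le8t/s$. The mean durations of its pulls therefore sum to at most
$$\int_0^{8t}\min\{u,8t/s\}\,ds=8t(1+\log u).$$
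Moreover,
$$\gamma\Delta_{k,j'}\le(g+6\varepsilon)\min\{g,40\varepsilon\}\le46g\varepsilon.$$
Hence the loss of macro-arm $k$ in this phase is $\lesssim h(g)2^pL_p$. By (12), it is zero unless $2^p\le40/\Delta_k$. Summing over $p$ and $k$ proves the first claim.

Finally, we always have $\gamma\le2$ and $\hat\mu_{k,j}\ge1$. So phase $p$ has $\lesssim K4^pL_p$ pulls. Summing over $2^p<D$ bounds the number of extended pulls. ∎

## D Proof of Lemma 3

We use two published facts.

**Fact 1** (Csiszár, 1984). If $\mathcal U$ is a closed convex set of laws on a finite set, then the empirical law of $n$ independent draws from $p$ lies in $\mathcal U$ with probability at most $\exp(-n\min_{q\in\mathcal U}\mathrm{KL}(q,p))$.

**Fact 2** (Posner, 1975). On a compact metric space, KL divergence is jointly lower semicontinuous under weak convergence.

**Part (a).** Condition on the pilot. If $\hat{\mathcal I}\cap\mathcal I^*=\emptyset$, then the true instance is among those in (2). By independence and Fact 1, the test passes with probability at most $e^{-\log T}$.

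**Accuracy of the pilot.** This paragraph applies whenever $m\ge KD^3$. Let $E_1$ be the event that every $\hat\nu_{k,j}$ and $\hat\mu_{k,j}$ is within $1/(16m^2)$ of its mean. Chebyshev's inequality gives
$$\Pr(E_1^c)\le256KD(1+D^2)/m^3\le512/m^2.$$
On $E_1$, all rates are accurate to $1/(8m^2)$ and all gaps to $1/(4m^2)$. If also $\min_k\Delta_k>m^{-2}$, then
$$\hat{\mathcal I}=\mathcal I^*,\qquad\delta_{k,j}\le2\hat\delta_{k,j},\qquad\hat\Gamma\le2\Gamma.\tag{13}$$
The last inequality uses that $h(y)$ is nondecreasing and $h(y)/y$ is nonincreasing.

**Part (b).** The instance is now fixed. Let $E_2$ be the event that each $[\hat Q_k^j]$ is within total variation distance $1/(2m)$ of $[Q_k^j]$. On an alphabet of size $a$, the expected squared total variation error from $n$ samples is at most $a/(4n)$. Here $a=O(m)$, so $\Pr(E_2^c)=O(m^{-4})$.

We work on $E_1\cap E_2$ with $T$ large, so that $\hat{\mathcal I}=\mathcal I^*$. The test draws at least $m^7$ samples of each pair. By the same estimate, if it is run, it passes with conditional probability $1-O(m^{-4})$.

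It remains to bound the value of the plan. Fix $\theta>0$. Choose feasible solutions $x^*$ of the problems (1) with total value at most $C^*+\theta$, and extend them by zero. Define $y^{(m)}$ to equal $m$ on $\mathcal I^*$. On the other pairs, let it be $(1+\theta)x^*_{k,j}+\theta$, rounded up to a multiple of $1/m$.

*Claim: for all large $m$ and all pilot outcomes in $E_1\cap E_2$, the vector $y^{(m)}$ satisfies (2).*

Suppose not. Along a sequence $m\to\infty$, there are instances $P^{(m)}$ with no optimal pair in $\mathcal I^*$, and laws $q^{(m)}_{k,j}$ within total variation distance $2/m$ of $[Q_k^j]$, such that
$$\sum_{k,j}y_{k,j}^{(m)}\,\mathrm{KL}\bigl(q_{k,j}^{(m)},[(P^{(m)}_k)^j]\bigr)<1.$$
By compactness, we may assume that $P^{(m)}$ converges weakly to an instance $P$. We may also assume that one pair $(\ell,j')\notin\mathcal I^*$ is optimal in every $P^{(m)}$.

Observations are continuous functions of $(V,\tau)$, and rounding moves rewards by at most $1/m$. So the arguments of each divergence converge weakly to $Q_k^j$ and $P_k^j$. Fact 2 gives $P_k^j=Q_k^j$ on $\mathcal I^*$, and
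$$\sum_{(k,j)\notin\mathcal I^*}\bigl((1+\theta)x_{k,j}^*+\theta\bigr)\mathrm{KL}(Q_k^j,P_k^j)\le1.\tag{14}$$

Under $P$, the pairs in $\mathcal I^*$ have rate $g$. By continuity, $(\ell,j')$ has rate at least $g$. Let $j_0$ refer to macro-arm $\ell$. Since $P_\ell$ agrees with $Q_\ell$ on $\{\tau\le j_0\}$, we must have $j'>j_0$.

If $g=1$, then $P_\ell$ is the point mass at $(1,1)$. The divergence for $(\ell,j')$ in (14) is finite, so $Q_\ell$ is the same point mass. This contradicts $(\ell,j')\notin\mathcal I^*$.

If $g<1$, then $Z_{j'}$ has mean $(1-g)S_{j_0}>0$ under the law $Q_\ell^{\uparrow j_0}$ of Appendix B.3. Hence $(1-\eta)P_\ell+\eta Q_\ell^{\uparrow j_0}$ belongs to $\mathcal P_\ell$ for every $\eta\in(0,1)$. This mixture increases each divergence by at most $-\log(1-\eta)$. Using the feasibility of $x^*$ and letting $\eta\to0$, we get
$$\sum_{j>j_0}x^*_{\ell,j}\mathrm{KL}(Q_\ell^j,P_\ell^j)\ge1.$$
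This contradicts (14) and proves the claim.

Uniformly on $E_1$, we have $\hat\Gamma\to\Gamma$, and $\hat\delta_{k,j}/\delta_{k,j}\to1$ for suboptimal pairs. So both the estimated and the true value of the chosen plan are at most
$$(1+\theta)(C^*+\theta)+\theta\sum_{k,j}\delta_{k,j}+o(1).$$
By Theorem 2, this is below $2000\hat\Gamma$ for small $\theta$ and large $T$, so the test is run. Letting $\theta\to0$ finishes the proof. ∎

## E Proof of Theorem 3

Say that an *error* occurs when the test passes with $\hat{\mathcal I}\cap\mathcal I^*=\emptyset$, or when the stopping time of Lemma 2 is reached. Let $N'$ be the minimum of $N$ and the epoch of the first error. Lemmas 2 and 3(a) give $\Pr(N'<N)\le2/T$. By Lemma 1,
$$R_T\le3+\mathsf E[\text{loss up to the first error}].\tag{15}$$

**Part (a).** If some $\Delta_k<1/T$, then $R_T\le gT\le\Gamma$. Otherwise, by Lemma 2, the pulls of Wait-Elim that are not extended contribute $\lesssim\Gamma\log(KT)$ to (15). This proves the result when $m<KD^3$.

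Suppose that $m\ge KD^3$. It remains to bound the loss of the pilot, the test and the extended pulls. Each pull loses at most $gD$. So these three losses are always at most $g\log T$, at most $2gm^2\log T$, and $\lesssim gm\log T$, respectively.

If $\min_k\Delta_k\le m^{-2}$, then $gm^2\le\Gamma$ and we are done.

Otherwise, the event $E_1^c$ has probability at most $512/m^2$ and contributes $\lesssim g\log T$. On $E_1$, we use (13). The extended pulls are all optimal. If the test is run, its loss is at most
$$2\cdot2000\,\hat\Gamma\log T+gKD^2\lesssim\Gamma\log T.$$
Since $g\le1\le\Gamma$, part (a) follows.

**Part (b).** Fix the instance. The pilot loses $O(m^7)=o(\log T)$.

On the event of Lemma 3(b), the test loses at most $(C^*+o(1))\log T$. Off this event, it loses $O(m\log T)$, which contributes $O(m^{-1}\log T)=o(\log T)$ in expectation.

With probability $1-o(1)$, the test passes with $\hat{\mathcal I}=\mathcal I^*$. Uncapped Wait-Elim then pulls only optimal pairs and loses nothing. In all other cases, Lemma 2 bounds the loss of Wait-Elim up to the first error by $O(\log T)$, including extended pulls. These cases contribute $o(\log T)$.

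By (15), $\limsup R_T/\log T\le C^*$. Part (a) shows that Wait-Opt is consistent, so Theorem 1 gives the matching lower limit. ∎
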